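# Kemeny Outcomes Can Require Exponentially Long Explanations from Reinforcement and Base Profiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Borda outcomes on $m$ alternatives can be derived from simple axioms in $O(m^2)$ steps. We show that for the Kemeny rule, the analogous explanations have worst-case length $2^{\Theta(m)}$. The lower bound is unconditional. It applies to every axiomatization, over the given alternatives, that consists of reinforcement, dependence on majority margins, and prescribed outcomes for up to $2^{cm^2}$ base margin vectors, where $c>0$ is a constant. It does not cover neutrality as a reasoning step. The hard profiles have either polynomially many voters and tied Kemeny rankings, or exponentially many voters and a unique Kemeny ranking. In contrast, once an axiom allows hypothetical alternatives to be added, polynomially many axiom instances determine every Kemeny outcome.

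## 1 Introduction

An axiomatic characterization says that a few principles leave only one way to decide an election. Cailloux and Endriss [2016] proposed showing this to voters directly, by deriving the outcome of their own election from the principles. Peters, Procaccia, Psomas, and Zhou [2020] asked how long such explanations must be. For the Borda rule they gave a quadratic bound, using *base profiles*, whose outcomes are evident, and *reinforcement*, which combines electorates that agree. They also proved a general lower bound, linear in the dimension of the space on which the rule operates.

For all three rules they study, that dimension is the right order of magnitude. One might therefore hope that a rule which satisfies reinforcement and uses little information always has short explanations. We show that this fails for the main rival of the Borda rule.

**Applications** When the output is a ranking, the classical choice is the *Kemeny rule*, which maximizes agreement with the voters' pairwise comparisons. Young and Levenglick [1978] characterized it by neutrality, reinforcement, and a Condorcet condition. It depends on the same $\binom m2$ majority margins that are used to explain Borda. Since it is NP-hard to compute [Bartholdi et al., 1989], an execution trace is of little help to voters, and an axiomatic explanation would be especially welcome.

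**Our Approach** Like Peters et al., we defeat a proposed explanation by constructing a rival rule that obeys all of its steps but returns another outcome. Their rival rule comes from a linear map, so it cannot give a bound above the dimension. Ours uses the *median* of certain margins. Medians are not additive. However, we construct a family of rankings such that, if a noticeable fraction of them is optimal at some profile, then most of these margins are equal. On such profiles the median is additive.

**Our Results** In Section 3 we show that two simple kinds of base profiles explain every Kemeny outcome in $O(2^m m^6)$ steps (Theorem 1). With an axiom for adding hypothetical alternatives, $m^{O(1)}$ steps suffice (Theorem 2). A step is one axiom instance; logical reasoning is not charged.

In Section 4 we present our main result (Theorem 3). Over the given alternatives, explanations from reinforcement, margin dependence, and *any* $2^{cm^2}$ base margin vectors need $2^{\Omega(m)}$ steps in the worst case. This holds even if only the top alternative is to be explained. The hard profiles have either ties or exponentially many voters. To our knowledge, this is the first superpolynomial lower bound on explanation length for a standard rule of polynomial dimension.

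Earlier work studies the computational cost of finding justifications [Boixel and de Haan, 2021], upper bounds on proofs of impossibility theorems [Istrate et al., 2021], and non-axiomatic explanations [Contet et al., 2025]. Exponential lower bounds are known for extended formulations [Fiorini et al., 2015], for decomposable circuits describing rankings [de Haan, 2018], and for Lovász–Schrijver proofs [Sheshadri, 2026]. These do not directly apply here, because an explanation is tailored to one profile and may use arbitrary logical reasoning. NP-hardness does not suffice either, as Theorem 2 illustrates.

## 2 Preliminaries

### 2.1 Basic Terminology

Let $\mathcal A$ be a set of $m$ alternatives. A *profile* $\mathbf R$ is a non-empty finite multiset of rankings of $\mathcal A$, and $\oplus$ denotes the union of profiles. A *rule* $f$ maps each profile to a non-empty set of rankings. An alternative *wins* if it is first in some selected ranking. We write $[a\succ b]$ for the indicator that a ranking puts $a$ above $b$.

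Let $V$ be the space of skew-symmetric rational $\mathcal A\times\mathcal A$ matrices. The *margin vector* $\delta^{\mathbf R}\in V$ records, for each $(a,b)$, the net number of voters preferring $a$ to $b$. Let $e_{ab}\in V$ have entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$, and zeros elsewhere. Two voters can realize $2e_{ab}$ [McGarvey, 1953]. Hence every $z\in V$ has a positive multiple that is a margin vector.

The *score* of a ranking $\pi$ is $\langle z,\pi\rangle=\sum_{a\succ_\pi b}z_{ab}$, and $K(z)$ is the set of rankings of maximum score. The Kemeny rule is $K(\mathbf R)=K(\delta^{\mathbf R})$. Note that $K(z+z')=K(z)\cap K(z')$ whenever this intersection is non-empty.

### 2.2 Explainability Framework

Given a finite set $B\subseteq V$ of *base vectors*, the axiomatization $\mathcal S(B)$ has the following instances.

1. **ADD**: For profiles $\mathbf R_1,\mathbf R_2$: if $f(\mathbf R_1)\cap f(\mathbf R_2)\neq\emptyset$, then $f(\mathbf R_1\oplus\mathbf R_2)=f(\mathbf R_1)\cap f(\mathbf R_2)$.
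2. **EMB**: For profiles with $\delta^{\mathbf R_1}=t\,\delta^{\mathbf R_2}$ and $t>0$: $f(\mathbf R_1)=f(\mathbf R_2)$.
3. **INIT**: For a profile with $\delta^{\mathbf R}=tz$, where $z\in B$ and $t\ge0$: $f(\mathbf R)=K(\mathbf R)$.

This is the format of Peters et al. [2020, Definition 3], with rankings as outcomes and with rescaling included in **EMB**.

Following Boixel and Endriss [2020], an *explanation* of a claim about $f$ is a set of axiom instances such that every rule satisfying them satisfies the claim. Each instance is one *step*.

The formal proofs of Peters et al. also charge for logical steps, and their instances name specific outcome sets. Our lower bound therefore holds for their proofs too. Our upper bounds refer to the count just defined.

## 3 Upper Bounds for Kemeny

Let $B_0$ consist of all vectors $e_{ab}$ and all vectors $e_{ab}+e_{bc}+e_{ca}$. The corresponding **INIT** instances are easy to state. If there is only one strict majority, select the rankings that respect it. If the only strict majorities form a three-cycle with equal margins, select the rankings that respect two of them. If there is no strict majority, select all rankings.

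**Theorem 1.** *For every profile $\mathbf R$, the claim $f(\mathbf R)=K(\mathbf R)$ can be explained from $\mathcal S(B_0)$ in $O(2^m m^6)$ steps.*

*Proof sketch.* We explain the restriction of the margins to each subset of $\mathcal A$, as in the dynamic program of Held and Karp [1962]. For each subset, we distinguish cases by its top alternative. The cases are compared along edges of the linear ordering polytope. The full proof is in Appendix B.1. ∎

Now let $f$ be defined on every finite set of alternatives, with $\mathcal S(B_0)$ available on each. The Kemeny rule satisfies one further axiom.

4. **DUMMY**: Suppose $\mathbf R^+$ extends the votes of $\mathbf R$ by new alternatives, each having margin zero against every other alternative. Then $f(\mathbf R^+)$ consists of all rankings whose restriction lies in $f(\mathbf R)$.

**Theorem 2.** *For every profile $\mathbf R$, with any number of voters, the claim $f(\mathbf R)=K(\mathbf R)$ can be explained from $\mathcal S(B_0)$ and **DUMMY** in $m^{O(1)}$ steps, using $m^{O(1)}$ new alternatives.*

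*Proof sketch.* The new alternatives encode an addition circuit, much like the extension variables of Tseitin [1968]. The circuit records in binary how far a ranking falls short of the maximum score. Reinforcement then replaces $\mathbf R$ by a profile that simply prefers each of these bits to be zero. The full proof is in Appendix B.2. ∎

## 4 A General Lower Bound

### 4.1 Mathematical Framework

Let $N=\lfloor m/14\rfloor$. We form $N$ *items*, where item $i$ has alternatives $\alpha_i,\beta_i,\gamma_i$. We also form $N$ *slots*, where slot $j$ has alternatives $\alpha'_j,\beta'_j$. The remaining alternatives, at least $9N$ of them, are *posts* $p_1,p_2,\dots$.

When the posts are ranked in order, they cut a ranking into *cells*, with cell $k$ directly above $p_k$. Slot $j$ owns the $j$-th group of nine cells.

**Definition 1.** A *configuration* is a ranking with the posts in order, specified by a bijection $\sigma$ from items to slots and by signs $x_i,y_i,x'_j,y'_j\in\{\pm1\}$ for $\alpha_i,\beta_i,\alpha'_j,\beta'_j$, respectively. For $j=\sigma(i)$, the cells of slot $j$ are filled as follows.

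| Cell | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Contains | $\gamma_i$ | $\alpha'_j$ | $\beta_i$ | $\beta'_j$ | $\alpha_i$ | $\beta_i$ | $\alpha'_j$ | $\alpha_i$ | $\beta'_j$ |
| If its sign is | (always) | − | − | − | − | + | + | + | + |

Dropping indices, the comparisons within a slot are:

$$
\begin{aligned}
\alpha\succ\beta&\iff (x,y)=(-,+), &\quad \beta'\succ\alpha'&\iff(x',y')=(+,-),\\
\alpha\succ\alpha'&\iff(x,x')=(-,+), & \beta'\succ\beta&\iff(y,y')=(+,-),\\
\beta\succ\alpha'&\iff x'=+, & \alpha\succ\beta'&\iff y'=+.
\end{aligned}\tag{1}
$$

**Definition 2.** Let $\tau\in\{\pm1\}^{N\times N}$. A state $(x,y,x',y')$ is *admissible* for $(i,j)$ if $(x',y')=\tau_{ij}(x,y)$. Let $Z_\tau$ be the set of configurations in which every pair $(i,\sigma(i))$ is in an admissible state.

Admissible states have $xy=x'y'$. Thus every ranking in $Z_\tau$ satisfies

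$$\sum_i x_iy_i=\sum_j x'_jy'_j.\tag{2}$$

As in secret sharing, the bit $xy$ passes from item to slot in two separate shares. This makes identity (2) hard to establish in small steps.

**Definition 3.** For $z\in V$, let $u_i(z)=z_{\beta_i\alpha_i}/2$. The *median* $\lambda(z)$ is the $\lceil N/2\rceil$-th smallest of $u_1(z),\dots,u_N(z)$. The *spread* $\omega(z)$ is the least $\omega\ge0$ such that $|u_i(z)-\lambda(z)|\le\omega$ for more than $2N/3$ indices $i$.

### 4.2 Theorem Statement and Proof

In one part of the theorem we allow a very strong additional axiom.

5. **EXCL**: For any profile $\mathbf R$: $f(\mathbf R)\subseteq K(\mathbf R)$.

**Theorem 3.** *There are constants $c,C>0$ such that the following hold for all sufficiently large $m$ and every $B\subseteq V$ with $|B|\le2^{cm^2}$.*

*(a) There is a profile with at most $m^C$ voters, and a Kemeny winner $a$ of that profile, such that every explanation from $\mathcal S(B)$ and **EXCL** that $a$ wins has more than $2^{cm}$ steps.*

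*(b) For every positive integer $\ell\le2^{cm}$, there is a profile with at most $\ell m^C$ voters and a unique Kemeny ranking, such that every explanation from $\mathcal S(B)$ that the top alternative of this ranking wins has more than $\ell$ steps.*

The full proof is in Appendix A. Its idea is as follows. Using (2), we build a profile whose Kemeny set is $Z_\tau$ and whose median is positive. Given a short explanation, we draw $\rho\in Z_\tau$ at random. At each profile in the explanation, $\rho$ is exponentially unlikely to be near-optimal unless the spread is small. A union bound, in the spirit of bottleneck counting [Haken, 1985], makes the median nearly additive wherever $\rho$ matters. The rival rule then gives $\rho$ a bonus proportional to the median. We choose $\tau$ so that no base profile detects this bonus.

### 4.3 Implications for Prominent Axioms

**Corollary 1.** *The worst-case length of a shortest explanation of a Kemeny outcome from $\mathcal S(B_0)$ is $2^{\Theta(m)}$, even among profiles with a unique Kemeny ranking.*

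The exponential lower bound survives the addition of any axiom whose instances have explanations of length $2^{o(m)}$. One example requires selecting exactly the majority relation whenever it is a ranking; this takes $O(m^2)$ steps from $\mathcal S(B_0)$.

Part (a) also covers every single-profile axiom that only forbids non-Kemeny rankings. Examples are the Pareto principle and the Condorcet winner criterion.

The limit on $|B|$ is nearly optimal. If $B$ contains all facet normals of the linear ordering polytope, then $O(m^2)$ steps suffice, by the first paragraph of Appendix B.2. There are only $2^{O(m^2\log m)}$ such normals, since a $d$-dimensional 0/1 polytope has $O((d-2)!)$ facets [Fleiner et al., 2000].

## 5 Discussion

First, Borda and Kemeny both satisfy reinforcement and operate on the same space, yet their explanation lengths differ exponentially. Dimension is therefore not the only obstacle to short explanations, and even a very large stock of base cases does not remove the second obstacle.

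Second, Theorem 2 shows that an apparently harmless axiom can shorten explanations exponentially. These explanations need not be easy to check. They rest on the fact that a stated score is the maximum, and verifying a Kemeny ranking is coNP-complete [Fitzsimmons and Hemaspaandra, 2021].

Finally, Theorem 3 has limits. It is a worst-case result, and we do not know whether (b) gives an exponential bound with polynomially many voters. The set $B$ may be closed under relabeling, but the theorem does not allow neutrality to be applied to arbitrary profiles. Nor does it allow an axiom that swaps adjacent alternatives of margin zero at arbitrary profiles. The length of explanations from the Young–Levenglick axioms on a fixed set of alternatives thus remains open.

## Broader Impact

Designers of ranking systems should not infer from a characterization theorem that they can give users short explanations. Our hard profiles are specially constructed, however, and typical elections may be much easier to explain.

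## A Proof of Theorem 3

We begin with the hard profile.

**Lemma 1.** *For every $\tau$ there is a profile $\mathbf R_\tau$ with $m^{O(1)}$ voters such that $K(\mathbf R_\tau)=Z_\tau$ and $u_i(\delta^{\mathbf R_\tau})=4$ for all $i$.*

*Proof.* Call a function of rankings *linear* if it is an integer combination of $1$ and the indicators $[a\succ b]$. Let $X_0$ be the set of all rankings. We define linear functions $P_1,\dots,P_5$ with $P_k\ge0$ on $X_{k-1}$, and let $X_k$ be the zero set of $P_k$ in $X_{k-1}$.

1. Let $P_1=\sum_k[p_{k+1}\succ p_k]+\sum_i([\alpha_i\succ\gamma_i]+[\beta_i\succ\gamma_i])$. On $X_1$, the indicator that a non-post lies in a given cell is linear in its comparisons with the neighboring posts.

2. Let $P_2$ count the non-posts that lie in a cell they occupy in no configuration.

3. Let $P_3=\sum_i(\mathrm{slot}(\alpha_i)+\mathrm{slot}(\beta_i)-2\,\mathrm{slot}(\gamma_i))$, where $\mathrm{slot}(\cdot)$ is the index of the occupied slot. On $X_3$, each item lies within one slot.

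4. Let $P_4=\sum_{i<k}([\gamma_i\succ\alpha_k]+[\gamma_k\succ\alpha_i]-1)$. On $X_3$ this counts pairs of items sharing a slot. So $X_4$ is the set of configurations.

5. Let $I_{ij}$ be the cell indicator that $\gamma_i$ is in slot $j$. For $w$ in item $i$ and $w'\in\{\alpha'_j,\beta'_j\}$, on $X_4$ we have
$$I_{ij}[w\succ w']=[w\succ w']-\sum_{k<j}I_{ik}.$$
By (1) and the cell indicators, the products of $I_{ij}$ with $1$, $[x_i=+]$, $[x'_j=+]$ and $[x_i=-,x'_j=+]$ are therefore linear on $X_4$. Hence so is $I_{ij}[x'_j\ne\tau_{ij}x_i]$, and likewise $I_{ij}[y'_j\neq\tau_{ij}y_i]$. Let $P_5$ be the sum of these last two functions over all $i,j$. Then $X_5=Z_\tau$.

On configurations, each sign is a combination of cell indicators, and (1) gives

$$x_iy_i=1-x_i+y_i-4[\alpha_i\succ\beta_i],\qquad x'_jy'_j=1+x'_j-y'_j-4[\beta'_j\succ\alpha'_j].$$

Substituting into $\sum_ix_iy_i-\sum_jx'_jy'_j$ yields a linear function $H$, which vanishes on $Z_\tau$ by (2).

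Extend all these functions to $X_0$ by their linear formulas. They are bounded in absolute value by an integer $M_0=m^{O(1)}$. Put $M=5M_0+1$ and

$$G=H-\sum_{k=1}^5M^{6-k}P_k.$$

Then $G=0$ on $Z_\tau$, while $G\le-M^{6-k}+5M_0M^{5-k}<0$ on $X_{k-1}\setminus X_k$.

Write $G=\text{const}+\sum c_{ab}[a\succ b]$ and let $z=\sum c_{ab}e_{ab}$. Then $\langle z,\cdot\rangle=2G+\text{const}$, so $K(z)=Z_\tau$. No $P_k$ uses the comparison of $\alpha_i$ with $\beta_i$, so $z_{\beta_i\alpha_i}=4$. Let $\mathbf R_\tau$ realize $2z$ by McGarvey's construction. ∎

Next fix any $z\in V$. By (1), the score of a configuration is a term depending only on $\sigma$, plus $\sum_ig_{i\sigma(i)}$, where

$$g_{ij}(x,y,x',y')=L_{ij}(x,y,x',y')+u_i\,xy+v_j\,x'y'+w_{ij}\,xx'+w'_{ij}\,yy'.\tag{3}$$

Here $L_{ij}$ is a homogeneous linear form, $u_i=u_i(z)$, and $v_j$ does not depend on $i$.

The *regret* of a state is the maximum of $g_{ij}$ over all sixteen states, minus its value at that state. Call $(i,j)$ *$t$-costly* for $z$ if some admissible state has regret at least $t$. The *slack* of a ranking $\rho$ is

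$$s_\rho(z)=\max_\pi\langle z,\pi\rangle-\langle z,\rho\rangle.$$

The slack of a configuration is at least the regret in any one slot, because that slot's state can be changed on its own.

**Lemma 2.** *If at least $N^2/8$ pairs are $t$-costly for $z$, and $\rho$ is uniform in $Z_\tau$, then $\Pr[s_\rho(z)<t]\le e^{-N/40}$.*

*Proof.* Let $Q_{ij}=3/4$ for costly pairs and $Q_{ij}=1$ otherwise. Given $\sigma$, the states are independent and uniform among the four admissible ones. So the probability is at most $\operatorname{per}(Q)/N!$.

Carlen, Lieb, and Loss [2006] proved that every real $N\times N$ matrix satisfies

$$\frac{|\operatorname{per}(Q)|}{N!}\le\prod_i\Big(\frac1N\sum_jQ_{ij}^2\Big)^{1/2}.$$

Let $q_i$ be the fraction of costly pairs in row $i$, so that $\sum_iq_i\ge N/8$. The right side is then $\prod_i(1-7q_i/16)^{1/2}\le e^{-7N/256}\le e^{-N/40}$. ∎

**Lemma 3.** *For every $z$ and $\tau$, at least $N^2/6$ pairs are $\omega(z)$-costly for $z$.*

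*Proof.* Write $\lambda=\lambda(z)$ and $\omega=\omega(z)$. We may assume $\omega>0$. By minimality of $\omega$, at least $N/3$ indices have $|u_i-\lambda|\ge\omega$. At least $N/6$ of them lie on one side of $\lambda$; say $u_i\ge\lambda+\omega$, the other case being symmetric. Also, at least $N/2$ indices have $u_i\le\lambda$. For each $j$, the number $-v_j$ is at distance at least $\omega/2$ from all $u_i$ in one of these two groups. So at least $N^2/6$ pairs have $2|u_i+v_j|\ge\omega$.

On admissible states, $xx'$ and $yy'$ are constant and $x'y'=xy$. The two admissible states with a given value of $xy$ are negatives of each other, so $L_{ij}$ averages to zero over them. By (3), the averages of $g_{ij}$ for $xy=1$ and for $xy=-1$ differ by $2|u_i+v_j|$. Some admissible state has at least that regret. ∎

**Lemma 4.** *If $|B|<e^{N^2/16}$, there is a $\tau$ such that, for every $z\in B$, at least $N^2/8$ pairs are $|\lambda(z)|$-costly for $z$.*

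*Proof.* Fix $z$ and $(i,j)$. By (3), $g_{ij}$ averages to zero over the eight states that are admissible for one of the two values of $\tau_{ij}$. It averages to $|u_i|$ over the eight states in which $xy$ has the sign of $u_i$ (either sign if $u_i=0$). Hence, for at least one value of $\tau_{ij}$, the pair is $|u_i|$-costly.

At least $N/2$ indices have $|u_i|\ge|\lambda(z)|$. For uniformly random $\tau$, each of the $k\ge N^2/2$ corresponding pairs is thus $|\lambda(z)|$-costly with probability at least $1/2$, independently. By Hoeffding's inequality, fewer than $k/4$ of them are costly with probability at most $e^{-k/8}\le e^{-N^2/16}$. A union bound over $B$ finishes the proof. ∎

*Proof of Theorem 3.* Choose $c>0$ so that $2^{cm^2}<e^{N^2/16}$ and $2^{cm}\le e^{N/40}/25$ for large $m$. Take $\tau$ from Lemma 4. Fix $\pi_0\in Z_\tau$, and let $a$ be its top alternative.

For (a), let $\ell=\lfloor2^{cm}\rfloor$ and let the target profile be $\mathbf R_\tau$. For (b), let the target consist of $L=6m^2\ell$ copies of $\mathbf R_\tau$ and one voter reporting $\pi_0$. Its Kemeny set is $Z_\tau\cap\{\pi_0\}=\{\pi_0\}$. Both targets meet the stated bounds on the number of voters.

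Consider any set of at most $\ell$ permitted instances. We construct a rule that satisfies them, but under which $a$ does not win at the target. Let $U$ contain the margin vectors of the target and of all profiles in these instances. Then $|U|\le4\ell$.

**Choosing a ranking.** There is a ranking $\rho\in Z_\tau$ such that, writing $s=s_\rho$:

- (i) $\omega(z)\le s(z)$ for all $z\in U$;
- (ii) $|\lambda(z)|\le s(z)$ for all $z\in U$ that are non-negative multiples of base vectors;
- (iii) $K(z)\ne\{\rho\}$ for all $z\in U$;
- (iv) $a$ is not first in $\rho$.

Indeed, let $\rho$ be uniform. For a given $z$, each of (i)–(iii) fails with probability at most $e^{-N/40}$, by Lemmas 2–4 and because $|Z_\tau|\ge4^N$. The top alternative of $\rho$ is $\gamma_{\sigma^{-1}(1)}$, so (iv) fails with probability $1/N$. The total is at most $12\ell e^{-N/40}+1/N<1$.

**Choosing a threshold.** We pick $\theta\ge2$ such that every $z\in U$ satisfies

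$$\lambda(z)\le(\theta-2)s(z)\quad\text{or}\quad\lambda(z)>(\theta+2)s(z).\tag{4}$$

This is automatic when $s(z)=0$. For (a), take $\theta$ so large that the first inequality holds whenever $s(z)>0$. For (b), consider the $4\ell+1$ disjoint intervals $(\theta-2,\theta+2]$ with $\theta=2,6,\dots,16\ell+2$. One of them contains none of the ratios $\lambda(z)/s(z)$, so we may take $\theta\le18\ell$.

**The rival rule.** Call $z\in V$ *promoted* if $\lambda(z)>\theta s(z)$. Define $f(\mathbf R)=f(\delta^{\mathbf R})$, where

$$
f(z)=\begin{cases}\{\rho\}&\text{if $z$ is promoted,}\\ K(z)\setminus\{\rho\}&\text{if $\lambda(z)<0$ and $K(z)\ne\{\rho\}$,}\\ K(z)&\text{otherwise.}\end{cases}
$$

Suppose $z\in U$ is not promoted. Then $f(z)\subseteq K(z)$, and the two sets can differ only at $\rho$. Moreover, by (iii),

$$\rho\in f(z)\iff s(z)=\lambda(z)=0.\tag{5}$$

**Checking the instances.** **EMB** holds because $\lambda$ and $s$ are positively homogeneous. For an **INIT** instance, (ii) shows that $z$ is not promoted and that $s(z)=0$ implies $\lambda(z)=0$. So $f(z)=K(z)$ by (5). In (a), every promoted $z\in U$ has $s(z)=0$, that is, $\rho\in K(z)$. So the **EXCL** instances hold.

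Now take an **ADD** instance with margin vectors $z_1,z_2$ and $z_3=z_1+z_2$, and suppose $f(z_1)\cap f(z_2)\neq\emptyset$. Write $\lambda_k=\lambda(z_k)$ and $s_k=s(z_k)$. Note that $s_3\le s_1+s_2$.

Three sets of more than $2N/3$ indices have a common element. So some $i$ satisfies $|u_i(z_k)-\lambda_k|\le\omega(z_k)$ for all three $k$. Since $u_i$ is linear, (i) gives

$$|\lambda_3-\lambda_1-\lambda_2|\le s_1+s_2+s_3\le2(s_1+s_2).\tag{6}$$

*Case 1: one of $z_1,z_2$ is promoted.* Then the intersection is $\{\rho\}$. By (5), the other vector is promoted or has $s=\lambda=0$. So (4) gives $\lambda_1+\lambda_2>(\theta+2)(s_1+s_2)$. By (6), $\lambda_3>\theta(s_1+s_2)\ge\theta s_3$. Thus $f(z_3)=\{\rho\}$, as required.

*Case 2: neither is promoted.* Then $K(z_1)\cap K(z_2)$ is non-empty, so it equals $K(z_3)$, and $s_3=s_1+s_2$. By (4) and (6), $\lambda_3\le\theta s_3$, so $z_3$ is not promoted. Hence $f(z_3)$ and $f(z_1)\cap f(z_2)$ can differ only at $\rho$. If $s_3>0$, neither contains $\rho$. If $s_3=0$, then $\lambda_1,\lambda_2\le0$, and $\lambda_3=\lambda_1+\lambda_2$ by (6). So $\lambda_3=0$ exactly when $\lambda_1=\lambda_2=0$, and the two sets agree by (5).

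**The target.** In (a), the target has $s=0$ and $\lambda=4$. In (b), only the extra voter contributes to the slack, so $s\le m^2$. Also

$$\lambda\ge4L-\tfrac12>3L=18\ell m^2\ge\theta s.$$

In both cases the target is promoted. The rule selects only $\rho$, so by (iv) $a$ does not win. ∎

## B Details for the Upper Bounds

We write $f(z)$ for the outcome at a fixed profile whose margin vector is a positive multiple of $z$. With **EMB**, each application of an axiom to vectors costs $O(1)$ steps.

For $C\subseteq B_0$, let $F(C)=\bigcap_{v\in C}K(v)$. Every vector in $\operatorname{span}(C)$ has constant score on $F(C)$. We write $\equiv$ for equality modulo $\operatorname{span}(C)$.

**Lemma 5.** *Suppose $F(C)\ne\emptyset$ and $z\equiv z'$. Then $O(|C|+1)$ steps explain the following claim: if $f(z)$ and $f(z')$ both meet $F(C)$, then $f(z)\cap F(C)=f(z')\cap F(C)$.*

*Proof.* Write $z+v=z'+v'$, where $v$ and $v'$ are combinations of all vectors of $C$ with positive coefficients. **INIT** and **ADD** give $f(v)=f(v')=F(C)$. Two more applications of **ADD** show that both intersections equal $f(z+v)$. ∎

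### B.1 Proof of Theorem 1

For rankings $\pi\ne\rho$, let $D$ be the set of unordered pairs on which they disagree. Distinct pairs $xb,xb'\in D$ are *linked* if $bb'\notin D$. In that case $x$ is above both $b$ and $b'$ in one ranking, and below both in the other. The connected components of $D$ under linking are its *classes*. We call $\pi,\rho$ *neighbors* if there is only one class.

These classes are due to Gallai [1967], and Young [1978] characterized adjacency in the linear ordering polytope. The next lemma belongs to that classical theory. We include a proof based on the triangle lemma [Golumbic, 1980].

**Lemma 6.** *Every ranking outside $K(z)$ has a neighbor of higher score. Any two rankings in $K(z)$ are joined within $K(z)$ by a path of at most $\binom m2$ moves between neighbors.*

*Proof.* Fix $\pi\neq\rho$, and write $a<b$ for $a\succ_\pi b$. Some pair in $D$ is adjacent in $\pi$; let $E$ be its class. Let $\pi^E$ and $\rho^E$ arise from $\pi$ and $\rho$ by reversing the pairs in $E$. We first show that both are rankings.

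For $ab\in E$ with $a<b$, call $x\notin\{a,b\}$ an *apex* of $ab$ if $xa,xb\in D$ and neither of the following holds:

- $a<x$ and $ax\in E$;
- $x<b$ and $xb\in E$.

Suppose $x$ is an apex of $ab$, and $ab'$ is linked to $ab$. Then $a<b'$ and $x\neq b'$. If $xb'\notin D$, then $ax$ is linked to $ab'$, which gives $ax\in E$ and $a<x$, a contradiction. So $xb'\in D$, and it is linked to $xb$. Thus $x$ is an apex of $ab'$, in the same position: before, between, or after. The case of a linked pair $a'b$ is symmetric. Hence an apex of one pair in $E$ is an apex of all pairs in $E$, always in the same position.

On a triple with at most two pairs in $D$, each of $\pi^E,\rho^E$ agrees with $\pi$ or with $\rho$. On a triple $a<b<c$ with all pairs in $D$, a cycle can arise in only two ways:

- $E$ contains exactly $ac$. Then $b$ is an apex lying between the ends of every pair in $E$. This is impossible for the adjacent pair.
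- $E$ contains exactly $ab$ and $bc$. Then $a$ is an apex of $bc$, and hence of $ab$, which is impossible.

So $\pi^E$ and $\rho^E$ are rankings. The first is a neighbor of $\pi$, and

$$\langle z,\pi^E\rangle+\langle z,\rho^E\rangle=\langle z,\pi\rangle+\langle z,\rho\rangle.$$

If $\pi\notin K(z)$, choose $\rho$ of higher score with $|D|$ minimal. The identity forces $E=D$, since otherwise one of $\pi^E,\rho^E$ would be a closer improvement.

If $\pi,\rho\in K(z)$, the identity gives $\pi^E\in K(z)$. This neighbor of $\pi$ is closer to $\rho$, so we can iterate. ∎

**Lemma 7.** *For neighbors $\pi,\rho$ and any $z$, $O(m^3)$ steps explain the following claim: $f(z)\cap\{\pi,\rho\}$ is either empty or the set of maximizers of $\langle z,\cdot\rangle$ on $\{\pi,\rho\}$.*

*Proof.* Let $C=\{v\in B_0:\pi,\rho\in K(v)\}$. For $ab\notin D$, the set $C$ contains $e_{ab}$ or $e_{ba}$. For linked pairs $xb,xb'$, it contains one of $\pm(e_{xb}+e_{bb'}+e_{b'x})$, so $e_{xb}\equiv e_{xb'}$.

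Since $D$ is a single class, it follows that $F(C)=\{\pi,\rho\}$, and that $z\equiv te_{ab}$ for some $ab\in D$ and $t\ge0$. By **INIT**, $f(te_{ab})$ meets $\{\pi,\rho\}$ exactly in the stated maximizers. Now apply Lemma 5. ∎

*Proof of Theorem 1.* For $S\subseteq\mathcal A$, let $z_S$ agree with $\delta^{\mathbf R}$ on pairs within $S$ and be zero elsewhere. We explain $f(z_S)=K(z_S)$ in order of increasing $|S|$, with $O(m^6)$ new steps per set. For $|S|\le1$, use **INIT**.

For larger $S$ and $a\in S$, let $C_a=\{e_{ab}:b\in S\setminus\{a\}\}$ and $F_a=F(C_a)$. The sets $F_a$ partition all rankings. Put $G_a=K(z_{S\setminus\{a\}})\cap F_a$. This set is non-empty, because moving $a$ to the top does not change the $z_{S\setminus\{a\}}$-score.

We have $z_S-z_{S\setminus\{a\}}\in\operatorname{span}(C_a)$. So $G_a$ is the set of maximizers of the $z_S$-score on $F_a$. By Lemma 5, $f(z_S)\cap F_a$ is either empty or $G_a$.

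Pick $\pi_a\in G_a$. If $\pi_a\notin K(z_S)$, apply Lemma 7 to $\pi_a$ and a better neighbor. This excludes $\pi_a$, and hence all of $F_a$, from $f(z_S)$.

As $f(z_S)$ is non-empty, it contains some optimal $\pi_a$. Connect all optimal $\pi_a$ by at most $m$ paths from Lemma 6, and apply Lemma 7 along them. Then $f(z_S)$ contains every optimal $\pi_a$, and with it $G_a$. Thus $f(z_S)=K(z_S)$. We used Lemma 7 $O(m^3)$ times, which gives the bound. ∎

### B.2 Proof of Theorem 2

**Reducing to small entries.** Let $d=\binom m2$ and fix $\pi^*\in K(\mathbf R)$. The cone $\{z:\pi^*\in K(z)\}$ is defined by inequalities with coefficients in $\{0,\pm1\}$. It is pointed, since only $z=0$ has constant score. By Carathéodory's theorem, $\delta^{\mathbf R}$ is a non-negative combination of at most $d$ extreme rays of this cone, which are facet normals of the linear ordering polytope. All of them have $\pi^*$ as a Kemeny ranking. Once their outcomes are explained, $O(d)$ further steps explain $f(\mathbf R)=K(\mathbf R)$.

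By Cramer's rule, each ray has an integer generator with entries of absolute value at most $d!$. It remains to explain $f(z)=K(z)$ for such a vector $z$.

**A system of equations.** Let $W(\pi)=\sum_{z_{ab}>0}z_{ab}[a\succ b]$ and $T=\max_\pi W(\pi)$. The maximizers of $W$ form $K(z)$. Treat the indicators as 0/1 variables, and add 0/1 variables $r_0,\dots,r_h$ with $h=\lceil\log_2(T+1)\rceil$. Consider the equation

$$W+\sum_k2^kr_k=T.\tag{7}$$

Every ranking of $\mathcal A$ extends to a solution.

Expand the left side of (7) into $t=m^{O(1)}$ terms, each a power of two times a variable. Working upward through the powers, replace any two terms $2^k\eta+2^k\zeta$ by $2^k\xi+2^{k+1}\kappa$. Each replacement introduces new variables and the half-adder equations

$$\eta=\kappa+\eta',\qquad\zeta=\kappa+\zeta',\qquad\xi=\eta'+\zeta'.$$

These have a 0/1 solution for all $\eta,\zeta\in\{0,1\}$, and they linearly imply $\eta+\zeta=\xi+2\kappa$.

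The number of terms stays $t$, and each power that occurs retains one term. So after at most $t^2$ replacements, all terms have distinct powers. Set the variable in each remaining term equal to the corresponding binary digit of $T$.

We obtain $m^{O(1)}$ equations of the forms $\xi=\eta+\zeta$, $\xi=0$ and $\xi=1$. They linearly imply (7), and every 0/1 solution of (7) extends to a 0/1 solution of them.

**Encoding by alternatives.** Represent each variable $\xi$ other than the original indicators as $[a\succ b]$, for two new alternatives $a,b$, and write $e_\xi=e_{ab}$. We build a set $C$ of base vectors on the enlarged set of alternatives.

For an equation fixing $[a\succ b]$ to $1$ or $0$, include $e_{ab}$ or $e_{ba}$, respectively.

For an equation $\xi=\eta+\zeta$, add alternatives $p,q,o$ and include $-(e_{pq}+e_{qo}+e_{op})$. Its Kemeny set consists of the rankings with $[p\succ o]=[p\succ q]+[q\succ o]$, and all three 0/1 solutions occur. Connect $\xi,\eta,\zeta$ to these three indicators by *wires*.

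A wire from $[a\succ b]$ to $[a'\succ b']$ is a new alternative $w$ together with the six vectors

$$e_{bw},\quad e_{aa'},\quad e_{wb'},\quad e_{ab}+e_{bw}+e_{wa},\quad e_{wa}+e_{aa'}+e_{a'w},\quad e_{a'w}+e_{wb'}+e_{b'a'}.$$

These give $e_{ab}\equiv e_{aw}\equiv e_{a'w}\equiv e_{a'b'}$. So the homogeneous part of every equation holds for the corresponding vectors modulo $\operatorname{span}(C)$. Let $z^+$ be $z$ padded with zeros. Then (7) yields

$$z^+\equiv z':=-\sum_k2^ke_{r_k}.$$

Every ranking $\pi$ of $\mathcal A$ extends to a ranking in $F(C)$. To see this, extend $\pi$ to a solution of the system. List $\mathcal A$ first, then the pairs for variables, then the triples for equations, ordering each group as the solution dictates. For a wire carrying $1$, insert $w$ just above $b'$, giving the relative order $a,b,a',w,b'$. For a wire carrying $0$, insert it just below $b$, giving $b,w,a,b',a'$. Both orders are optimal for all six vectors, and no vector of $C$ involves two wires.

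**The explanation.** **INIT** and **ADD** give $f(z')=K(z')$, the set of rankings with all $r_k=0$. This set meets $F(C)$, as we see by extending an optimal $\pi$. By **DUMMY** and the extension property, $f(z^+)$ also meets $F(C)$. Lemma 5 gives

$$f(z^+)\cap F(C)=K(z')\cap F(C).$$

Restrict both sides to $\mathcal A$. The left side becomes $f(z)$, again by **DUMMY** and the extension property. Since $z^+\equiv z'$, the right side is the set of maximizers of the $z^+$-score on $F(C)$, so it becomes $K(z)$. Hence $f(z)=K(z)$, using $m^{O(1)}$ steps and new alternatives. ∎
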